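# Tight Spectral Warm-Start Bounds for Projected Gradient and FISTA over the Tensor Nuclear Norm Ball Under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Kaplan showed that, under strict complementarity, a projected gradient step over the tensor nuclear norm ball has low tubal rank near an optimal solution. Their Frobenius radius shrinks like $1/\sqrt N$, where $N$ is the number of frontal slices. Their spectral-norm radius does not shrink, but it covers only one step. We determine how much of it survives over a whole run.

Let the convex objective be $\beta$-smooth in the tensor spectral norm. Let the solution have tubal rank $r^*$ and complementarity measure $\delta$. For an SVD rank $r\ge r^*$, put $\rho=Nr^*/(r-r^*+1)$. For fixed $r$ and $\delta/\beta$ and all large $N$, we prove the following, with absolute implied constants.

- A spectral warm start of radius $O\big(\frac\delta\beta\frac{\log\rho}{\sqrt\rho}\big)$ can be insufficient, even for least squares. Whatever its positive step-sizes and nonnegative momentum, a projected gradient method that stays in its initial level set either exceeds tubal rank $r$ or does not converge. For $r=r^*=1$, projected gradient with truncated projections and step-size $1/\beta$ can stay away from the solution forever.
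- This radius is tight. From a small constant multiple of it, projected gradient and FISTA with step-size $1/\beta$ never exceed tubal rank $r$. For projected gradient, quadratic growth with a fixed condition number $\kappa>100$ improves the radius by a factor $\rho^{\Theta(1/\sqrt\kappa)}$.
- Given $\delta$, one clipping step per iteration keeps the tubal rank at most $r^*$ from radius $\delta/(16\beta)$, with the convergence rates of projected gradient.

## 1 Introduction

The tensor nuclear norm (TNN) of Lu et al. [12] is a standard convex surrogate in tensor completion and robust tensor PCA. It leads to problems of the form

$$\min_{\|X\|_*\le1}f(X),\qquad X\in\mathbb R^{n_1\times\cdots\times n_d},\tag{1}$$

with $f$ convex and smooth. Projecting onto the feasible set requires an SVD of each of the $N=n_3\cdots n_d$ Fourier slices of a tensor. When the projection has tubal rank at most $r$, rank-$r$ SVDs suffice.

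Garber and Kaplan [10, Theorem 2] proved that a projected gradient step has low tubal rank in two neighborhoods of a strictly complementary solution $X^*$. One is a Frobenius ball with radius of order $\delta/(\beta\sqrt N)$. The other is a ball in the tensor spectral norm with radius of order $\delta/\beta$. Here $\delta$ is the complementarity measure, and $\beta$ is the smoothness constant in the respective norm.

The two differ greatly in what they ask of the initialization. The spectral ball allows a constant error in every slice. The Frobenius ball allows only a constant sum of squared errors over all $N$ slices. Yet the algorithmic guarantees of [10] use the Frobenius ball, because projected gradient is known to stay inside it. Remark 4 of [10] observes that keeping the iterates in the spectral ball, for instance through a level set, could relax the initialization considerably.

We ask how close to $X^*$ one must start, in spectral norm, for *all* projections to have low tubal rank. Throughout, $f$ is $\beta$-smooth in the spectral norm. For fixed ranks and $\delta/\beta$ and large $N$, the answer for projected gradient descent (PGD) and FISTA with step-size $1/\beta$ is

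$$\Theta\Big(\frac{\delta}{\beta}\cdot\frac{\log N}{\sqrt N}\Big).$$

Thus only a logarithm of the hoped-for factor $\sqrt N$ is gained. In more detail, with $\rho=Nr^*/(r-r^*+1)$:

- Under a size condition, we construct a least squares instance on which every convergent projected gradient method with nonnegative momentum that stays in its initial level set exceeds tubal rank $r$. The initial error is $O(\frac\delta\beta\log\rho/\sqrt\rho)$. In a rank-one variant, truncating the projections of PGD destroys convergence. See Section 3.
- We prove a matching guarantee for PGD and FISTA. For PGD we also find the order of the gain in the exponent under quadratic growth. The main tool is that a PGD step expands Schatten-$p$ distances by only $1+O((p-2)^2)$ for $p\in[2,4]$. See Section 4.
- We show that the loss belongs to these methods. A clipped variant of PGD, which takes $\delta$ as input, has a radius independent of $N$. See Section 5.

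| Method and property | Sufficient radius | Insufficient radius |
|---|---|---|
| One PGD step has tubal rank $\le r^*$ [10] | $1/4$ | |
| All PGD steps have tubal rank $\le r^*$, via [10] | $c/\sqrt{Nr^*}$ | |
| All PGD or FISTA steps have tubal rank $\le r$ | $c\rho^{-1/2}\ln\rho$ | $C\rho^{-1/2}\ln\rho$ |
| The same for PGD under quadratic growth | $c\rho^{-1/2+c/\sqrt\kappa}\ln\rho$ | $C\rho^{-1/2+5/\sqrt\kappa}\ln\rho$ |
| All clipped PGD steps have tubal rank $\le r^*$ | $1/16$ | |

*Table 1. Spectral warm-start radii in units of $\delta/\beta$, under Assumption 1 and with step-size $1/\beta$. The constants $c,C$ are absolute. The last column requires $\kappa\ge10$ and condition (5).*

### 1.1 Additional related work

The closest results are those of [10] and their matrix predecessor by Garber [9]. Theorem 2 of [9] shows that the Frobenius radius for a *single* matrix step is tight. Our instances start deep inside the region where a single step is safe, and the error concentrates only later.

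Work on active-set identification bounds the time after which the iterates have the correct structure [8, 11, 16]. The interaction of momentum with identification is studied in [1]. We require low rank at every iteration, and we measure the initial error in a non-Euclidean norm.

For random models, gradient descent can keep entrywise errors small without explicit regularization [13]. A spectral-to-spectral restricted isometry condition is used for factorized tensor sensing in [19]. Our examples show that convexity and spectral smoothness alone give no dimension-free control of this kind.

Several of our techniques have classical origins. Exponential test vectors go back to Combes and Thomas [6]. Interpolation of analytic operator families is due to Stein [18]. The Gaussian-type estimate in our upper bound resembles the Carne–Varopoulos bound [4]. The clipping step is in the spirit of the incoherence projections of [5].

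### 1.2 Organization

Section 2 fixes the setting. Sections 3–5 state the results and outline the main arguments. Complete proofs are in the appendices.

### 1.3 Notation

Tensors are real unless stated otherwise, and $n=\min\{n_1,n_2\}$. We write $\sigma_i$ for the $i$th largest singular value, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $x_+=\max\{x,0\}$. We abbreviate $\Delta=\delta/\beta$.

## 2 Tensor Preliminaries

The Fourier transform along modes $3,\dots,d$ turns $X$ into slices $\bar X^{(j)}\in\mathbb C^{n_1\times n_2}$, indexed by $j\in\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$. The tensor is real exactly when $\bar X^{(-j)}$ is the complex conjugate of $\bar X^{(j)}$ for all $j$.

Let $|X|_p$ be the $\ell_p$ norm of the list of all singular values of all slices. The norms of [10] and the tubal rank are

$$\|X\|_*=\frac{|X|_1}{N},\qquad\|X\|_F=\frac{|X|_2}{\sqrt N},\qquad\|X\|_2=|X|_\infty,\qquad\operatorname{rank_t}X=\max_j\operatorname{rank}\bar X^{(j)}.$$

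Let $S_\lambda$ replace every singular value $\sigma$ by $(\sigma-\lambda)_+$. The Euclidean projection onto the unit TNN ball is $\Pi(P)=S_{\lambda(P)}(P)$, where $\lambda(P)$ is the least $\lambda\ge0$ with $\|S_\lambda(P)\|_*\le1$. The *rank-$r$ truncated projection* keeps the top $r$ singular components of each slice and then applies $\Pi$.

**Assumption 1.** The function $f$ is convex, and $\|\nabla f(X)-\nabla f(Y)\|_2\le\beta\|X-Y\|_2$ for all tensors $X,Y$. Moreover, $X^*$ solves (1), $1\le r^*<n$, and

$$\|\nabla f(X^*)\|_2-\max_j\sigma_{r^*+1}\Big(\overline{\nabla f(X^*)}^{(j)}\Big)\ge\delta>0.\tag{2}$$

The left side of (2) is the generalized complementarity measure of [10]. In particular, (2) holds if $X^*$ has tubal rank $r^*$ and is strictly complementary with measure $\delta$. Our $\beta$ is the constant $\beta_2$ of [10], except that we require the bound on the whole space.

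**Lemma 1.** *Under Assumption 1:*

1. *$f$ is $\beta$-smooth in the Frobenius norm.*
2. *$\|X^*\|_*=1$ and $\operatorname{rank_t}X^*\le r^*$. Hence $k:=\sum_j\operatorname{rank}\bar X^{*(j)}\le Nr^*$.*
3. *If $X$ is feasible and $\|X-X^*\|_2\le R$, then $|X-X^*|_p^p\le2kR^p$ for all $p\ge1$.*

We say that *quadratic growth* holds with $\kappa\in[1,\infty]$ if

$$f(X)-f(X^*)\ge\frac{\beta}{2\kappa}\|X-X^*\|_F^2\quad\text{for all feasible }X.\tag{3}$$

For $\kappa=\infty$ this is no restriction.

We consider methods that start from a feasible $X_0=X_1$ and iterate

$$Y_t=X_t+\omega_t(X_t-X_{t-1}),\qquad X_{t+1}=\Pi\big(Y_t-\eta_t\nabla f(Y_t)\big).\tag{4}$$

By PGD we mean $\eta_t=1/\beta$ and $\omega_t=0$. By FISTA [3] we mean $\eta_t=1/\beta$ and $\omega_{t+1}=(\tau_t-1)/\tau_{t+1}$, where $\tau_1=1$ and $\tau_{t+1}=(1+\sqrt{1+4\tau_t^2})/2$.

## 3 Lower Bounds for Spectral Warm Starts

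### 3.1 Loss of low tubal rank

**Theorem 1 (lower bound).** *Let $1\le r^*\le r<n$, $\beta,\delta>0$ and $\kappa\in[10,\infty]$. Put*

$$\rho=\frac{Nr^*}{r-r^*+1},\qquad\bar R=1500\,\frac\delta\beta\,\rho^{-1/2+5/\sqrt\kappa}\ln\rho,$$

*and suppose that*

$$\min\{N,\rho\}\ge96,\qquad3r^*\bar R\ln\rho\le1.\tag{5}$$

*Then there are a quadratic $f$ satisfying Assumption 1 and a feasible $X_1$ with the following properties.*

1. *$f$ is strongly convex with modulus at least $\beta/\min\{\kappa,6\ln^2\rho\}$. The solution $X^*$ of (1) is strictly complementary with measure $\delta$.*
2. *Both $X_1$ and $X^*$ have tubal rank $r^*$, and $\|X_1-X^*\|_2\le\bar R$.*
3. *Take any sequence (4) with $\eta_t>0$, $\omega_t\ge0$ and $f(X_t)\le f(X_1)$ for all $t$. Either some iterate has tubal rank greater than $r$, or $\inf_t\|X_t-X^*\|_F>0$.*

**Remark 1.** The parameters $\eta_t,\omega_t$ may be chosen adaptively, with full knowledge of $f$. The level-set condition holds for any monotone line search. It also holds whenever $\omega_t\in[0,1]$ and the step-size $\eta$ is constant and at most the inverse Frobenius smoothness constant. Indeed, $f(X_t)+\frac1{2\eta}\|X_t-X_{t-1}\|_F^2$ is then nonincreasing, by [2, Theorem 10.16]. So PGD, FISTA and the restarted fast gradient method used in [10] all exceed tubal rank $r$.

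**Remark 2.** For fixed $r$, $\delta/\beta$ and $\kappa>100$, condition (5) holds for all large $N$. The rank may also grow. For $n\times n\times n\times n$ tensors with $r^*=1$, $r=n-1$ and $n$ large, these methods reach full tubal rank from spectral distance $O(\Delta\log n/\sqrt n)$.

*Proof sketch of Theorem 1.* We arrange the diagonal entries of the Fourier slices into $\Theta(\log\rho)$ layers along a path. Neighboring layers differ in size by a factor of at most four, so coupling them preserves spectral smoothness. The initial error is spread over the largest layers. The smallest layer is coupled to $r-r^*+1$ entries that vanish at $X^*$, and these stay zero only while the error in that layer is $O(\Delta)$. We exhibit a linear functional that is positive at $X_1$, vanishes at $X^*$, and cannot decrease while this restriction holds. ∎

### 3.2 Truncated projections can fail to converge

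One could simply use the truncated projection even when it is inexact. The next result shows that this is unsafe at the same scale.

**Theorem 2.** *Fix $\beta,\delta>0$ and let $n\ge2$. For all $N$ large enough in terms of $\delta/\beta$, there is a strongly convex quadratic $f$ satisfying Assumption 1 with $r^*=1$, whose solution is strictly complementary with measure $\delta$, and for which the following holds. From some feasible $X_1$ of tubal rank one with*

$$\|X_1-X^*\|_2=O\Big(\frac\delta\beta\cdot\frac{\ln N}{\sqrt N}\Big),$$

*PGD with rank-one truncated projections satisfies $\|X_t-X^*\|_2\ge100\,\delta/\beta$ for all large $t$. The implied constant is absolute.*

*Proof sketch.* As the error concentrates, a wrong singular direction overtakes the correct one in one slice, and the truncation discards the correct one. An extra coupling term makes this exchange permanent. ∎

## 4 A Matching Guarantee for PGD and FISTA

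Ordinary interpolation shows that a PGD step expands $|\cdot|_p$-distances by at most $1+O(p-2)$. For a tight radius we need the linear term to vanish. We also need a term that controls the residual of the projection. The next lemma provides both.

**Lemma 2.** *There is an absolute constant $B\ge10$ with the following property. Under Assumption 1, let $\Psi$ be either $\nabla f/\beta$ or $I-\Pi$. For any $X,Y$ there is a linear map $C$ with $\Psi(X)-\Psi(Y)=C(X-Y)$ such that*

$$|E-CE|_p^p+|CE/2|_p^p\le e^{B\theta^2/2}|E|_p^p\tag{6}$$

*for all tensors $E$ and all $\theta\in[0,1]$, where $1/p=1/2-\theta/4$.*

**Theorem 3 (low rank along the whole run).** *There is an absolute constant $c>0$ with the following property. Suppose Assumption 1 and (3) hold. Let $1\le q\le Nr^*/2$ be an integer and put $\rho=Nr^*/q$. If $X_1$ is feasible and*

$$\|X_1-X^*\|_2\le c\,\frac\delta\beta\,\rho^{-1/2+c/\sqrt\kappa}\ln\rho,\tag{7}$$

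*then the iterates of PGD satisfy*

$$\sum_j\big(\operatorname{rank}\bar X_t^{(j)}-r^*\big)_+<q\qquad\text{for all }t\ge2.$$

*In particular, $\operatorname{rank_t}X_t\le r^*+q-1$ for $t\ge2$. The same holds for FISTA if (7) holds with $\kappa=\infty$.*

*Proof sketch.* Excess rank forces the residual of the projection away from its value at $X^*$. For the first $O(\log\rho)$ iterations, a Schatten-4 bound rules this out. For FISTA, the Euclidean error of the residual decays like $1/t$, which by then has supplied the logarithm. For PGD it decays only like $1/\sqrt t$. However, Lemma 2 with $\theta\approx(\log\rho)/t$ gives an additional factor $\exp(-\Omega(\log^2\rho/t))$. The product of the two factors is $O(1/\log\rho)$ for every $t$. ∎

Taking $q=r-r^*+1$ and combining Theorems 1 and 3 gives the tradeoff between rank and radius.

**Corollary 1.** *Let $r^*\le r<n$, and suppose (5) holds with $\kappa=\infty$. For PGD or FISTA, let $R^*$ be the supremum of the radii $R$ such that, on every instance satisfying Assumption 1, every feasible start with $\|X_1-X^*\|_2\le R$ produces only projections of tubal rank at most $r$. Then, up to absolute constants,*

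$$R^*\asymp\frac\delta\beta\sqrt{\frac{r-r^*+1}{Nr^*}}\;\ln\frac{Nr^*}{r-r^*+1}.$$

**Remark 3.** The lower bound concerns the tubal rank, that is, a common SVD rank for all slices as in [10]. It does not say that many slices have high rank. In fact, Theorem 3 with $q=\lfloor Nr^*/2\rfloor$ shows that the average slice rank stays below $3r^*/2$ from a radius $\Omega(\delta/\beta)$. Choosing the SVD rank separately in each slice therefore has a provable advantage over any common rank of order $r^*$.

## 5 A Dimension-Free Radius via Clipping

The restriction to methods of the form (4) in Theorem 1 cannot be dropped.

**Algorithm 1 (clipped PGD).** Given $\beta$, $\delta$ and a feasible $X_1$, set $P_1=X_1-\nabla f(X_1)/\beta$. For $t=1,2,\dots$ compute

$$X_{t+1}=\Pi(P_t),\qquad Q_t=X_{t+1}-\frac1\beta\nabla f(X_{t+1}),\qquad P_{t+1}=Q_t-S_{\Delta/4}(Q_t-P_1).$$

**Theorem 4.** *Suppose Assumption 1 and (3) hold, and $\|X_1-X^*\|_2\le\delta/(16\beta)$. Then for all $t\ge1$, Algorithm 1 has $\operatorname{rank_t}X_{t+1}\le r^*$, and the slice ranks of $S_{\Delta/4}(Q_t-P_1)$ sum to at most $Nr^*/2$. Moreover,*

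$$\min_{t\le T}f(X_{t+1})-f(X^*)\le\frac{\beta\|X_1-X^*\|_F^2}{2T},\qquad f(X_{t+1})-f(X^*)\le\frac{\beta\|X_1-X^*\|_F^2}{2(1+1/\kappa)^{t-1}}.$$

**Remark 4.** To clip, compute leading singular triplets in each slice until a singular value is at most $\Delta/4$. An iteration then uses at most $3Nr^*$ triplets in total, compared with $Nr^*$ for a rank-$r^*$ truncated projection. We do not know an accelerated version with the same tubal rank guarantee.

# Appendices

## A Proofs omitted from Section 2

### A.1 Tools

We use four published results.

**(F1) Mirsky [15].** For matrices of equal size and $p\in[1,\infty]$, the $\ell_p$ distance between their ordered singular value vectors is at most their Schatten-$p$ distance.

**(F2) Davies [7].** There is an absolute constant $c_4$ such that the matrix absolute value is $c_4$-Lipschitz in the Schatten-4 norm on Hermitian matrices of any size.

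**(F3) Clarkson–McCarthy [14].** For $p\ge2$,
$$\Big|\frac{X+Y}2\Big|_p^p+\Big|\frac{X-Y}2\Big|_p^p\le\frac{|X|_p^p+|Y|_p^p}2.$$

**(F4) Stein interpolation [18], [17, Chapter 2].** Let $T(\zeta)$ be a bounded analytic family of linear maps on complex tensors, for $0\le\operatorname{Re}\zeta\le1$. Suppose that its operator norm in $|\cdot|_{p_i}$ is at most $M_i$ on the line $\operatorname{Re}\zeta=i$, for $i=0,1$. Then the operator norm of $T(\theta)$ in $|\cdot|_p$ is at most $M_0^{1-\theta}M_1^\theta$, where $1/p=(1-\theta)/p_0+\theta/p_1$. This follows from the version for full Schatten classes, because restriction to the diagonal blocks is a contraction in every Schatten norm.

We also use two elementary observations.

*Secant maps.* Let $\Psi$ be the gradient of a convex function, and suppose it is Lipschitz. Then $\Psi(X)-\Psi(Y)=C(X-Y)$ for a self-adjoint $C\succeq0$ whose operator norm, in any norm, is at most the Lipschitz constant of $\Psi$ in that norm. To see this, mollify $\Psi$, average its Jacobian over the segment $[Y,X]$, and pass to a convergent subsequence.

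*Residuals.* For $Z=P-\Pi(P)$ we have

$$\sigma_i(\bar Z^{(j)})=\min\{\sigma_i(\bar P^{(j)}),\lambda(P)\}.\tag{8}$$

This equals $\lambda(P)$ whenever $i$ is at most the rank of slice $j$ of $\Pi(P)$.

Throughout the appendices we write

$$G^*=\nabla f(X^*),\qquad Z^*=-G^*/\beta,\qquad P^*=X^*+Z^*,\qquad\lambda^*=\lambda(P^*).$$

Optimality means that $\Pi(P^*)=X^*$.

### A.2 Proof of Lemma 1

A secant map $C$ of $\nabla f/\beta$ has operator norm at most 1 in $|\cdot|_\infty$. Its eigenvalues are therefore at most 1, so $0\preceq C\preceq I$. This proves part 1.

By (2), $Z^*\ne0$. Hence $\lambda^*>0$ and $\|X^*\|_*=1$. By (8), $\lambda^*=\|Z^*\|_2$. Then (2) and (8) give

$$\sigma_{r^*+1}(\bar P^{*(j)})=\sigma_{r^*+1}(\bar Z^{*(j)})\le\lambda^*-\Delta\quad\text{for all }j.\tag{9}$$

This proves part 2.

For part 3, let $E=X-X^*$, and order the singular values of all slices together. By (F1),

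$$N\ge|X^*+E|_1\ge\sum_i|\sigma_i(X^*)-\sigma_i(E)|\ge N-\sum_{i\le k}\sigma_i(E)+\sum_{i>k}\sigma_i(E).$$

Thus $|E|_1\le2kR$, and $|E|_p^p\le R^{p-1}|E|_1\le2kR^p$. ∎

## B Proofs omitted from Section 3

### B.1 The construction

**Parameters.** Put $q=r-r^*+1$. Let $L\ge1$ be the largest integer with $12L^24^L\le\rho$. By maximality, $\rho<192L^24^L$. Therefore

$$L\le\frac{\ln\rho}{\ln4},\qquad2^{-L}\le\frac{10\ln\rho}{\sqrt\rho}.\tag{10}$$

Set

$$K=2L,\qquad m=2qL,\qquad\gamma=\frac qm,\qquad h_i=2^{\min\{i-1,L\}}\quad(1\le i\le K),$$

$$a=\max\Big\{\sqrt{10/\kappa},\frac1L\Big\}\le1,\qquad\mu=\frac{a^2}{10},\qquad U=20e^{aK}\Delta.$$

**Cells and layers.** The orbits $\{j,-j\}$ of slice indices have size 1 or 2. At least $N/3$ of them have a common size $s\in\{1,2\}$, and we use only those. A *cell* is a pair consisting of such an orbit and a diagonal position. Assigning real values to cells, and zero to all other Fourier entries, defines a real tensor. On such tensors, $\Pi$ applies the same scalar soft-thresholding to every cell.

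Fix one *special* orbit. Its $q$ cells in positions $r^*+1,\dots,r+1$ are the *extra* cells.

Among the cells in positions $1,\dots,r^*$, choose disjoint *layers* $\Gamma_1,\dots,\Gamma_K$ of sizes $mh_i^2$. Their total size $M$ satisfies

$$r^*\le\frac{Nr^*}{96}<2qL^24^L\le M<4qL^24^L\le\frac{Nr^*}3.$$

So the layers fit, and we may require them to contain the first $r^*$ cells of the special orbit. Split each layer into two equal halves.

**Tensors.** Define the following tensors, each zero on all other cells.

- $W_0$ equals 1 on the extra cells.
- $W_i$, for $1\le i\le K$, equals $1/h_i$ on one half of $\Gamma_i$ and $-1/h_i$ on the other.
- $J$ equals 1 on all layers.
- $X^*$ equals $b/h_i$ on $\Gamma_i$, where $b>0$ is chosen so that $\|X^*\|_*=1$.

Since $\sum_imh_i\le4qL^22^L\le2^{-L}Nr^*/3$, we have

$$b=\frac N{s\sum_imh_i}\ge\frac{2^L}{r^*}.\tag{11}$$

Write $(X,Y)=N\langle X,Y\rangle$ for the inner product that induces $|\cdot|_2$. Define coordinates $u_i(X)=(W_i,X)/|W_i|_2^2$ for $0\le i\le K$. Here $|W_0|_2^2=sq$ and $|W_i|_2^2=sm$ for $i\ge1$. All coordinates vanish at $X^*$ and at $J$. By the duality of $|\cdot|_1$ and $|\cdot|_\infty$,

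$$|u_0(X)|\le\|X\|_2,\qquad|u_i(X)|\le h_i\|X\|_2\quad(i\ge1).\tag{12}$$

**The objective.** Let $f=\beta F/N$, where

$$F(X)=\frac s{10}\Big[q(u_0-u_1)^2+m\sum_{i=1}^{K-1}(u_i-u_{i+1})^2\Big]+\frac\mu2|X-X^*|_2^2-\Delta\,(J,X).$$

Write $u=(u_1,\dots,u_K)$. Let $A$ be the Laplacian of the path on $K$ vertices plus $\gamma e_1e_1^\top$, and put $H=A/5+\mu I$. Then

$$\frac{\nabla f(X)}\beta=\frac15\Big[(u_0-u_1)W_0+\sum_{i=1}^K(Au-\gamma u_0e_1)_iW_i\Big]+\mu(X-X^*)-\Delta J.\tag{13}$$

**The starting point.** Let $X_1=X^*+U\sum_{i>L}W_i$.

The following lemma supplies the functional that cannot decrease.

**Lemma 3.** *Let $v\in\mathbb R^K$ have entries $v_i=\cosh(a(K+\frac12-i))\ge1$. Let $\Delta'>0$ and $U'\ge20e^{aK}\Delta'$. If $u\in\mathbb R^K$ satisfies $v^\top u\ge LU'$ and $u_1\le5\Delta'$, then $v^\top Hu\le0$.*

*Proof.* Extend the formula for $v_i$ to $i=0$ and $i=K+1$. Then $v_{K+1}=v_K$ and $v_{i-1}+v_{i+1}=2v_i\cosh a$. Hence

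$$Av=-(2\cosh a-2)v+ge_1,\qquad g=v_0-v_1+\gamma v_1.$$

Since $\gamma\le a\le1$, we have

$$0\le g=2\sinh(aK)\sinh(a/2)+\gamma v_1\le2ae^{aK}.$$

Also $(2\cosh a-2)/5-\mu\ge a^2/10$. Using $aL\ge1$, we obtain

$$v^\top Hu\le-\frac{a^2}{10}LU'+2ae^{aK}\Delta'\le0.\qquad∎$$

### B.2 Proof of Theorem 1

**Smoothness.** Consider the linear part of (13) at a tensor of spectral norm 1. The $W_i$ have disjoint supports, so the spectral norm of the bracket is its largest cell value in modulus. By (12), this value is at most:

- $2$ on the extra cells and on $\Gamma_K$;
- $3+2\gamma\le4$ on $\Gamma_1$;
- $2+(h_{i-1}+h_{i+1})/h_i\le4.5$ on every other $\Gamma_i$.

Since $4.5/5+\mu\le1$, the gradient is $\beta$-Lipschitz in the spectral norm.

**Parts 1 and 2.** The function $f$ is $\mu\beta$-strongly convex, and $1/\mu=\min\{\kappa,10L^2\}\le\min\{\kappa,6\ln^2\rho\}$.

We have $\nabla f(X^*)=-\delta J$ and $\|J\|_2=\langle J,X^*\rangle=1$, so $X^*$ is optimal. The singular values of $\nabla f(X^*)$ equal $\delta$ on the support of $X^*$ and vanish elsewhere. Thus strict complementarity holds with measure $\delta$, and so does (2).

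By (10),

$$\|X_1-X^*\|_2=U2^{-L}\le200e^2\Delta\,\rho^{-1/2+5/\sqrt\kappa}\ln\rho\le\bar R.$$

Together with (5) and (11), this gives $b\ge3LU$. So $X_1$ is positive on every layer. It therefore has tubal rank $r^*$, and $\|X_1\|_*=1$ because the signs of each $W_i$ are balanced.

**Positivity on the level set.** Let $X$ be feasible with $f(X)\le f(X_1)$. Strong convexity and the optimality of $X^*$ give

$$\frac\mu2|X-X^*|_2^2\le F(X_1)-F(X^*)=smU^2\Big(\frac1{10}+\frac{\mu L}2\Big).$$

Hence $|X-X^*|_2^2\le3smL^2U^2<smb^2/2$. If $X$ were nonpositive on an entire half-layer, that half-layer alone would contribute at least $smb^2/2$. Therefore, if $X$ is constant on each half-layer, it is positive on all layers.

**Part 3.** Suppose all iterates have tubal rank at most $r$. Put

$$\mathcal L=X^*+\operatorname{span}\{W_1,\dots,W_K\},\qquad\psi(X)=v^\top u(X).$$

We prove by induction that

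$$X_{t-1},X_t\in\mathcal L\qquad\text{and}\qquad\psi(X_t)\ge\psi(X_{t-1})\ge LU.$$

This holds for $t=1$. If it holds for $t$, then $Y_t\in\mathcal L$ and $\psi(Y_t)\ge\psi(X_t)$, because $\omega_t\ge0$.

Let $u=u(Y_t)$ and $u'=u-\eta_t\beta Hu$. By (13), the tensor to be projected is

$$P=X^*+\sum_{i=1}^Ku'_iW_i+\eta_t\delta J+\frac{\eta_t\beta u_1}5W_0.$$

It is constant on half-layers, and so is $X_{t+1}=\Pi(P)$. By the previous step, $X_{t+1}$ is positive on all layers. With $\lambda=\lambda(P)$, it follows that

$$X_{t+1}=X^*+\sum_{i=1}^Ku'_iW_i+(\eta_t\delta-\lambda)J+zW_0,$$

where $z$ is $\eta_t\beta u_1/5$ soft-thresholded at level $\lambda$.

If $z\ne0$, the special slices have rank $r^*+q=r+1$. So $z=0$, and

$$\|X_{t+1}\|_*=1+(\eta_t\delta-\lambda)\|J\|_*.$$

Feasibility gives $\lambda\ge\eta_t\delta>0$. A positive threshold forces $\|X_{t+1}\|_*=1$, so $\lambda=\eta_t\delta$. Hence $X_{t+1}\in\mathcal L$.

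Moreover, $z=0$ now implies $u_1\le5\Delta$. Lemma 3 yields

$$\psi(X_{t+1})=\psi(Y_t)-\eta_t\beta\,v^\top Hu\ge\psi(Y_t)\ge\psi(X_t).$$

This completes the induction. Since $\psi$ is linear and $\psi(X^*)=0$, the iterates stay a positive distance from $X^*$. ∎

### B.3 Proof of Theorem 2

**The instance.** Use the construction with $r=r^*=q=1$ and $\kappa=\infty$. Then $\rho=N$ and $aK=2$. We make three changes.

First, keep the special orbit out of the layers. This is possible because the integer $M$ is smaller than the number of available orbits. Let $V$ be the indicator of the first cell of the special orbit, and write $x=(V,X)/s$ and $z=u_0(X)$. Give $X^*$ the value $\xi=100\Delta$ on that cell, and adjust $b$ so that $\|X^*\|_*=1$.

Second, add $\frac s{20}(x+z-\xi)^2-\Delta(V,X)$ to $F$. On the two special cells, the bounds in the smoothness calculation become $0.2+\mu$ and $0.6+\mu$, so $f$ remains $\beta$-smooth. Now $\nabla f(X^*)=-\delta(J+V)$. Optimality and strict complementarity follow as before.

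Third, choose $U\in[2020e^2\Delta,2021e^2\Delta]$ so that the first entry of $(I-H)^tu(X_1)$ never equals $505\Delta$. This excludes only countably many values.

By (10), $X_1$ is at the claimed distance from $X^*$. For large $N$ we also have $\mu\le0.01$, $b\ge2^L>2U$ and $U/M\le\Delta/4$.

**Two types of iterates.** Consider tensors

$$X=X^*+\sum_{i=1}^Ku_iW_i+wJ+(x-\xi)V+zW_0,\qquad u\in[0,U]^K,\quad w=\frac{\xi-x-z}M.$$

Call $X$ *type I* if $(x,z)=(\xi,0)$. Call it *type II* if $x=0$ and $z\in[\xi/5,U]$. In both cases $|w|\le U/M\le U/h_i$. So $X$ is positive on all layers, and $\|X\|_*=1$. The point $X_1$ has type I.

A gradient step replaces $u$ by $u'=(I-H)u+\gamma ze_1/5$, and $w$ by $(1-\mu)w+\Delta$. The two special cells become

$$p_x=x-\frac{x+z-\xi}{10}-\mu(x-\xi)+\Delta,\qquad p_z=(0.7-\mu)z+\frac{u_1}5+\frac{\xi-x}{10}.$$

Each $u'_i$ is a nonnegative combination of $u_1,\dots,u_K,z$ with total weight $1-\mu$. Hence $u'\in[0,U]^K$. The truncation keeps whichever of $p_x,p_z$ has the larger modulus, and it changes nothing else.

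**Claim.** If the truncation keeps $p_z$, and $p_z-\Delta\in[\xi/5,U]$, then the next iterate has type II.

To prove this, define

$$z^+=\frac{M(p_z-\Delta)+\mu\xi+(1-\mu)(x+z)}{M+1},\qquad w^+=\frac{\xi-z^+}M,\qquad\lambda=\Delta+(1-\mu)w-w^+.$$

The number $z^+$ is a convex combination of numbers in $[\xi/5,U]$. Also $\lambda\ge\Delta/2$, and direct substitution gives $z^+=p_z-\lambda$. So soft-thresholding the truncated tensor at level $\lambda$ gives the type II tensor with parameters $u'$ and $z^+$. This tensor has nuclear norm 1, so it is the projection. The claim follows.

**Type II is permanent.** At a type II point,

$$-z/10\le p_x\le\xi/10,\qquad0.69z+\xi/10\le p_z\le U.$$

So $p_z$ is kept, and $p_z-\Delta\ge0.228\,\xi$. The claim applies.

**Type II is reached.** At a type I point, $p_x=101\Delta$ and $p_z=u_1/5$. If $u_1>505\Delta$, the claim applies. If $u_1<505\Delta$, the threshold is $\Delta$, and the next iterate has type I with $u'=(I-H)u$. Equality is excluded by the choice of $U$.

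Suppose every iterate had type I. Then $u(X_t)\to0$, because $I-H$ is nonnegative with row sums at most $1-\mu$. But Lemma 3 with $\Delta'=101\Delta$ shows by induction that $v^\top u(X_t)\ge LU$ for all $t$. This is a contradiction.

Thus $x=0$ from some iteration on, and then $\|X_t-X^*\|_2\ge\xi$. ∎

## C Proofs omitted from Section 4

### C.1 Proof of Lemma 2

**The projection is Lipschitz in $|\cdot|_4$.** Scalar soft-thresholding is the odd function $x+\frac12(|x-\lambda|-|x+\lambda|)$. Applying it to the Hermitian dilation of a matrix gives the dilation of the soft-thresholded matrix. By (F2), $S_\lambda$ is therefore $(1+c_4)$-Lipschitz in $|\cdot|_4$.

Let $\pi$ be the Euclidean projection of nonnegative vectors onto the $\ell_1$ ball of radius $N$. It is continuous and piecewise affine. Each linear part is the identity, or has the form $I_\Omega-\mathbf 1_\Omega\mathbf 1_\Omega^\top/|\Omega|$ for a set of coordinates $\Omega$. Hence $\pi$ is 2-Lipschitz in $\ell_4$.

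Let $P,P'$ have singular value lists $x,x'$ and thresholds $\lambda,\lambda'$. By the triangle inequality and (F1),

$$|S_\lambda(P')-S_{\lambda'}(P')|_4\le\|(x'-\lambda)_+-(x-\lambda)_+\|_{\ell_4}+\|\pi(x)-\pi(x')\|_{\ell_4}\le3|P-P'|_4.$$

So $\Pi$ is $(c_4+4)$-Lipschitz, and $I-\Pi$ is $\Lambda$-Lipschitz with $\Lambda=c_4+5$.

**The secant map.** Both choices of $\Psi$ are gradients of convex functions. For $I-\Pi$, the function is half the squared distance to the ball. Both are also 1-Lipschitz in $|\cdot|_2$. So the secant map satisfies $0\preceq C\preceq I$.

Extend $C$ linearly to complex tensors. It remains self-adjoint with $0\preceq C\preceq I$. Entrywise conjugation preserves every $|\cdot|_p$, so taking real or imaginary parts is a contraction. The extension therefore increases each operator norm by a factor of at most 2.

For $I-\Pi$, the extended $C$ thus has norm at most $2\Lambda$ in $|\cdot|_4$. For $\nabla f/\beta$, it has norm at most 2 in $|\cdot|_\infty$. By (F4) with a constant family, it then has norm at most $\sqrt2\le2\Lambda$ in $|\cdot|_4$.

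**Interpolation.** For $\theta\in(0,1]$ and $\nu\in\{1/2,3/2\}$, define

$$T(\zeta)=I-\nu\,\alpha(\zeta)\,C,\qquad\alpha(\zeta)=\frac{4\theta}{3\theta+\zeta}.$$

This family is bounded and analytic on the strip, and $T(\theta)=I-\nu C$.

On the line $\operatorname{Re}\zeta=0$ we have $\operatorname{Re}(1/\alpha)=3/4$. So for every $x\in[0,3/2]$,

$$|1-\alpha x|=\frac{|1/\alpha-x|}{|1/\alpha|}\le1.$$

By the spectral theorem, $T(\zeta)$ is a contraction in $|\cdot|_2$ there.

On the line $\operatorname{Re}\zeta=1$ we have $|\alpha|\le4\theta$. So $T(\zeta)$ has norm at most $1+12\Lambda\theta$ in $|\cdot|_4$ there.

By (F4), the norm of $I-\nu C$ in $|\cdot|_p$ is at most

$$(1+12\Lambda\theta)^\theta\le e^{12\Lambda\theta^2}.$$

This bound is immediate for $\theta=0$. Now apply (F3) to $(I-C/2)E$ and $(I-3C/2)E$. Since $p\le4$, this gives (6) with $B=96\Lambda$. ∎

### C.2 A potential function

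Put $q_0=\min\{q,k\}$, so that $k/q_0\le\rho$. For $p\in[2,4]$ define

$$\Phi_p(E)=\frac1{q_0}\min_{E=E'+E''}\Big\{|E'/\Delta|_p^p+|E''/\Delta|_2^2\Big\}.$$

Placing a perturbation $V$ in the second component shows that

$$\sqrt{\Phi_p(E+V)}\le\sqrt{\Phi_p(E)}+\frac{|V|_2}{\Delta\sqrt{q_0}}.\tag{14}$$

Next, apply (6) to $E'$, and apply its case $\theta=0$ to $E''$. For the maps $C$ of Lemma 2 this gives

$$\Phi_p(E-CE)+\Phi_p(CE/2)\le e^{B\theta^2/2}\Phi_p(E).\tag{15}$$

**Lemma 4.** *Let $X=\Pi(P)$ and $Z=P-X$. If $\sum_j(\operatorname{rank}\bar X^{(j)}-r^*)_+\ge q$, then $\Phi_p((Z-Z^*)/2)\ge8^{-4}$ for every $p\in[2,4]$.*

*Proof.* Let $d_{ij}=\sigma_i(\bar Z^{(j)})-\sigma_i(\bar Z^{*(j)})$. We first show that $|d_{ij}|\ge\Delta/2$ for at least $q_0$ pairs.

If $\lambda(P)\le\lambda^*-\Delta/2$, then (8) gives this for the $k$ pairs with $i\le\operatorname{rank}\bar X^{*(j)}$. Otherwise, (8) and (9) give it for the pairs with $r^*<i\le\operatorname{rank}\bar X^{(j)}$, and there are at least $q$ of those.

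Now let $(Z-Z^*)/2=E'+E''$. Apply (F1) in each slice, passing through the intermediate tensor $Z^*+2E'$. This gives $d/2=d'+d''$ with $\|d'\|_{\ell_p}\le|E'|_p$ and $\|d''\|_{\ell_2}\le|E''|_2$. For each of the $q_0$ pairs, one of $|d'_{ij}|$ and $|d''_{ij}|$ is at least $\Delta/8$. The bound follows. ∎

### C.3 Euclidean estimates

Write

$$E_t=X_t-X^*,\qquad P_t=Y_t-\nabla f(Y_t)/\beta,\qquad Z_t=P_t-X_{t+1}.$$

For PGD we use the standard bounds [2, Section 10.4]

$$\|E_{t+1}\|_F^2+\frac2\beta\big(f(X_{t+1})-f(X^*)\big)\le\|E_t\|_F^2,\qquad|X_{t+1}-X_t|_2\le\frac{3|E_1|_2}t.\tag{16}$$

Together with (3), the first bound gives

$$|E_t|_2^2\le(1+1/\kappa)^{1-t}|E_1|_2^2\le2e^{-t/(2\kappa)}|E_1|_2^2.\tag{17}$$

For FISTA, put $V_1=X_1$ and $V_{t+1}=\tau_tX_{t+1}-(\tau_t-1)X_t$. Beck and Teboulle [3, Section 4] prove that $\tau_t\ge(t+1)/2$ and

$$\frac{2\tau_t^2}\beta\big(f(X_{t+1})-f(X^*)\big)+\|V_{t+1}-X^*\|_F^2\le\|E_1\|_F^2.$$

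Since $V_{t+1}-V_t=\tau_t(X_{t+1}-Y_t)$, we get $|X_{t+1}-Y_t|_2\le2|E_1|_2/\tau_t$. Smoothness, convexity and optimality give

$$\|\nabla f(X_{t+1})-G^*\|_F^2\le2\beta\big(f(X_{t+1})-f(X^*)\big)\le\beta^2\|E_1\|_F^2/\tau_t^2.$$

The map $I-\nabla f/\beta$ is nonexpansive in $|\cdot|_2$. Hence, for FISTA,

$$|Z_t-Z^*|_2\le|Y_t-X_{t+1}|_2+\frac1\beta|\nabla f(X_{t+1})-G^*|_2\le\frac{6|E_1|_2}t.\tag{18}$$

### C.4 Proof of Theorem 3

Assume $c\le1/(4\sqrt{512B})$, so that in particular $c\le1/16$. Let $R$ be the right side of (7), and put

$$\ell=\ln\rho,\qquad y=\frac\ell{\sqrt\kappa}\le\ell,\qquad D^2=2\rho(R/\Delta)^2=2c^2\ell^2e^{2cy}.$$

Then $R/\Delta\le\frac\ell8e^{-3\ell/8}\le e^{-\ell/4}$. By Lemma 1,

$$\frac1{q_0}|E_1/\Delta|_p^p\le D^2e^{-(p-2)\ell/4}\qquad(2\le p\le4).\tag{19}$$

For each $t\ge1$ we will find $p$ with $\Phi_p((Z_t-Z^*)/2)=O(c^2)$, where the implied constant depends only on $B$. For a small enough absolute $c$, Lemma 4 then proves the claim for $X_{t+1}$.

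**Case 1: either method, $t\le\ell/(8B)$.** Since $\omega_t\in[0,1]$, we have $|Y_t-X^*|_4\le3\max_{i\le t}|E_i|_4$. Apply Lemma 2 with $\theta=1$, first to $\nabla f/\beta$ at $(Y_t,X^*)$ and then to $I-\Pi$ at $(P_t,P^*)$. This gives

$$|E_{t+1}|_4^4+|(Z_t-Z^*)/2|_4^4\le81e^B\max_{i\le t}|E_i|_4^4.$$

As $81e^B\le e^{2B}$, induction and (19) yield

$$\Phi_4\big((Z_t-Z^*)/2\big)\le e^{2Bt}D^2e^{-\ell/2}\le2c^2\ell^2e^{-\ell/8}=O(c^2).$$

**Case 2: FISTA, $t>\ell/(8B)$.** Here $y=0$. By (18) and (19),

$$\Phi_2\big((Z_t-Z^*)/2\big)\le9D^2/t^2=O(c^2).$$

**Case 3: PGD, $t>\ell/(8B)$.** Choose

$$\theta=\frac\ell{8Bt}<1,\qquad p=\frac4{2-\theta},\qquad x=\frac{\theta\ell}8=\frac{\ell^2}{64Bt}.$$

Two applications of (15) give, for every $i\ge1$,

$$\Phi_p(E_{i+1})+\Phi_p\big((Z_i-Z^*)/2\big)\le e^{B\theta^2}\Phi_p(E_i).\tag{20}$$

Since $p-2\ge\theta$, inequalities (19) and (20) imply

$$\Phi_p(E_t)\le D^2e^{B\theta^2t-\theta\ell/4}=D^2e^{-x}.$$

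By (17), we also have $\Phi_p(E_t)\le2D^2e^{-t/(2\kappa)}$. The product of the exponents $x$ and $t/(2\kappa)$ is $y^2/(128B)$. So the larger of them is at least $x/2+y/\sqrt{512B}$. Therefore

$$\Phi_p(E_t)\le2D^2e^{-x/2-4cy}.$$

By (14) and (16),

$$\Phi_p(E_t)-\Phi_p(E_{t+1})\le\frac{6D}t\sqrt{\Phi_p(E_t)}.$$

Substituting these two bounds into (20) with $i=t$, we obtain

$$\begin{aligned}\Phi_p\big((Z_t-Z^*)/2\big)&\le(e^{B\theta^2}-1)\Phi_p(E_t)+\frac{6D}t\sqrt{\Phi_p(E_t)}\\&=O\Big(c^2\theta^2\ell^2e^{-x/2}+c^2\frac{\ell^2}te^{-x/4}\Big)\\&=O\big(c^2(x^2+x)e^{-x/4}\big)=O(c^2).\qquad∎\end{aligned}$$

## D Proof omitted from Section 5

**Tubal rank.** The tensor $P_{t+1}$ is the Euclidean projection of $Q_t$ onto

$$\mathcal B=\{P:\|P-P_1\|_2\le\Delta/4\}.$$

Spectral smoothness gives $\|P_1-P^*\|_2\le\Delta/8$. So $P^*\in\mathcal B$, and $\|P_t-P^*\|_2\le3\Delta/8$ for all $t$.

By (F1), soft-thresholding $P_t$ at level $\lambda^*-3\Delta/8$ leaves nuclear norm at least 1. Hence $\lambda(P_t)\ge\lambda^*-3\Delta/8$. By (9) and (F1), $\sigma_{r^*+1}(\bar P_t^{(j)})\le\lambda^*-5\Delta/8$ for all $j$. Thus $\operatorname{rank_t}X_{t+1}\le r^*$.

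**Convergence.** Put $E=X_{t+1}-X^*$ and $G=\nabla f(X_{t+1})$. The projection property gives $\langle P_t-X_{t+1},E\rangle\ge0$. Therefore

$$\|P_t-P^*\|_F^2\ge\|E\|_F^2+\frac2\beta\langle G^*,E\rangle.$$

Since $P^*\in\mathcal B$,

$$\|P_{t+1}-P^*\|_F^2\le\|Q_t-P^*\|_F^2=\|E\|_F^2-\frac2\beta\langle G-G^*,E\rangle+\frac1{\beta^2}\|G-G^*\|_F^2.$$

Smoothness and convexity give $f(X_{t+1})-f(X^*)\le\langle G,E\rangle-\frac1{2\beta}\|G-G^*\|_F^2$. Combining the three inequalities,

$$\frac2\beta\big(f(X_{t+1})-f(X^*)\big)\le\|P_t-P^*\|_F^2-\|P_{t+1}-P^*\|_F^2.\tag{21}$$

Summing over $t$ and using $\|P_1-P^*\|_F\le\|X_1-X^*\|_F$ proves the first rate.

By (3), the left side of (21) is at least $\|E\|_F^2/\kappa\ge\|P_{t+1}-P^*\|_F^2/\kappa$. So $\|P_t-P^*\|_F^2$ shrinks by a factor of at least $1+1/\kappa$ per step. Inequality (21) then gives the second rate.

**Rank of the clipping term.** By nonexpansiveness, (21) and Lemma 1,

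$$|Q_t-P^*|_2^2\le|P_t-P^*|_2^2\le|X_1-X^*|_2^2\le2Nr^*(\Delta/16)^2.$$

So at most $Nr^*/2$ singular values of $Q_t-P^*$ exceed $\Delta/8$. By (F1), at most $Nr^*/2$ singular values of $Q_t-P_1$ exceed $\Delta/4$. This proves Theorem 4. ∎
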